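\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\NP}{\mathsf{NP}}
\DeclareMathOperator{\cut}{cut}

\begin{document}
\title{A Short Proof that Maximal Ordinal Two-Factorizations are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Maximal Ordinal Two-Factorizations are Hard}
\institute{}
\maketitle

\begin{abstract}
An ordinal factor of a formal context is a Ferrers relation contained in its incidence relation.
Two such factors give a biplot of the data, which should omit as few incidences as possible.
Dürrschnabel and Stumme showed that it is $\NP$-complete to decide whether two ordinal factors can omit exactly a given number of incidences.
Their proof relies on the hardness of extending an order to a two-dimensional one.
In this work, we give a short proof directly from \textsc{Max Cut}.
First, we turn a graph into a context in which the extent of an attribute set counts the edges that leave this set.
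Then, we observe that an ordering of the attributes of this context and its reverse yield disjoint factors.
The theorem follows, even for contexts in which every object lacks at most two attributes.
\end{abstract}

\section{Introduction}

A binary dataset records which objects have which attributes.
Ordinal factor analysis, due to Ganter and Glodeanu~\cite{GG}, draws such a dataset in the plane.
Each of the two axes lists attributes in some order, and an object advances along an axis until it meets an attribute that it lacks.
The incidences that can be read from one axis form an \emph{ordinal factor}.
In general, two axes cannot show all incidences, so one wants to choose them such that few are lost.

Dürrschnabel and Stumme~\cite{DS} proved that the corresponding decision problem is $\NP$-complete.
Their argument transfers the hardness of a closely related problem on ordered sets, and that hardness needs a substantial proof of its own.

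In this work, we prove their theorem from the beginning.
The only result that we use without proof is the $\NP$-completeness of \textsc{Max Cut} in unweighted graphs~\cite{GJS}.
The idea is as follows.
For a graph on $n$ vertices, we consider a context whose attributes are the vertices.
In it, the number of objects that have all attributes of a set $S$ is
\[
  (n-|S|)^2+\cut(S),
\]
where $\cut(S)$ is the number of edges leaving $S$.
Up to a constant, the size of the factor of an axis is therefore the sum of the cuts along this axis.
Reading the axis backwards gives a second factor that is disjoint from the first, so the interplay of two arbitrary factors never has to be analyzed.

\section{Related Work}

Our setting is formal concept analysis~\cite{GW}.
The proof in~\cite{DS} has three ingredients.
The first is the $\NP$-completeness of the \textsc{Two-Dimension Extension Problem}, for which it refers to Felsner and Reuter~\cite{FR}.
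The second is a translation between pairs of Ferrers relations and pairs of linear extensions.
The third, used for membership in $\NP$, is the characterization of two-factorizable contexts by their incompatibility graphs~\cite{DDF}.
Minimizing a two-dimension extension amounts to finding two linear extensions that disagree on as many pairs as possible.
Brightwell and Massow~\cite{BM} prove this to be hard by a reduction from \textsc{Balanced Bipartite Independent Set}.
They use long chains as weights and determine the optimal pairs of linear extensions in three stages.
We need none of these results.

Our construction is closest to two classical reductions, and it borrows from both.
Garey, Johnson, and Stockmeyer~\cite{GJS} reduce \textsc{Max Cut} to \textsc{Optimal Linear Arrangement} by adding isolated vertices and passing to the complement graph.
Yannakakis~\cite{Y} reduces \textsc{Optimal Linear Arrangement} to the completion of a bipartite graph to a chain graph.
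As noted in~\cite{DSgreedy}, this makes it hard to find a single largest ordinal factor.
The non-incidences of our context form precisely the bipartite graph that Yannakakis assigns to the complement of our graph, and our use of isolated vertices is the one from~\cite{GJS}.

We add two observations.
Indexing the objects by pairs of vertices reduces the counting to the identity above, so that linear arrangements are not needed as an intermediate problem.
Furthermore, reversing an axis makes the same context work for two factors.

\section{Foundations of Ordinal Factor Analysis}

All sets are finite, and all graphs are simple and undirected.
For a graph $(V,E)$ and $S\subseteq V$, let $\cut(S)$ be the number of edges with exactly one end in $S$.

A \emph{formal context} $(G,M,I)$ consists of a set $G$ of \emph{objects}, a set $M$ of \emph{attributes}, and an \emph{incidence relation} $I\subseteq G\times M$.
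For $S\subseteq M$, its \emph{extent} $S'$ is the set of objects that have every attribute in $S$.
A relation $F\subseteq G\times M$ is a \emph{Ferrers relation} if $(g,m),(h,l)\in F$ implies $(g,l)\in F$ or $(h,m)\in F$.
We call $F(m)=\{g\mid (g,m)\in F\}$ the \emph{column} of $m$.
The Ferrers condition fails exactly if there are $g\in F(m)\setminus F(l)$ and $h\in F(l)\setminus F(m)$.
Thus, $F$ is a Ferrers relation if and only if its columns form a chain under inclusion.

An \emph{ordinal factor} is a Ferrers relation $F\subseteq I$.
An \emph{ordinal two-factorization} is a pair of ordinal factors with union $I$.
A \emph{maximal ordinal two-factorization} is a pair of ordinal factors whose union has the largest possible cardinality.

Let $\pi=(m_1,\dots,m_n)$ be an ordering of $M$, with \emph{prefixes} $S_i=\{m_1,\dots,m_i\}$.
We write $\bar\pi$ for the reverse ordering and $F_\pi$ for the relation with columns
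\[
  F_\pi(m_i)=S_i' \qquad (1\le i\le n).
\]
This is the part of $I$ that is shown by an axis labeled with $\pi$.
The following fact is well known (cf.~\cite{GG,Y}).

\begin{lemma}\label{lem:order}
Every $F_\pi$ is an ordinal factor, and every ordinal factor is contained in some $F_\pi$.
\end{lemma}

\begin{proof}
The columns $S_1'\supseteq\dots\supseteq S_n'$ form a chain, and $F_\pi\subseteq I$ as $m_i\in S_i$.
Given an ordinal factor $F$, choose $\pi$ such that $F(m_1)\supseteq\dots\supseteq F(m_n)$.
Then each object in $F(m_i)$ has the attributes $m_1,\dots,m_i$, i.e., $F(m_i)\subseteq S_i'$.
\qed
\end{proof}

\section{Maximal Ordinal Two-Factorizations are Hard}

An instance of the \textsc{Ordinal Two-Factorization Problem}~\cite{DS} consists of a formal context $(G,M,I)$ and an integer $k\ge 0$.
It is positive if there is a set $\tilde I\subseteq I$ with $|I|-|\tilde I|=k$ such that $(G,M,\tilde I)$ has an ordinal two-factorization.
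In other words, we ask for ordinal factors $F_1,F_2$ with $|F_1\cup F_2|=|I|-k$.

An instance of \textsc{Max Cut} consists of a graph and an integer $c$ between $1$ and the number of edges.
It is positive if some vertex set $A$ has $\cut(A)\ge c$.
This problem is $\NP$-complete~\cite{GJS}.

\subsection{Ordinal Factors Count Cuts}

\begin{definition}[Cut Context]
The cut context of a graph $(V,E)$ is the formal context $(V\times V,V,I)$ in which the object $(u,v)$ lacks the attribute $u$, lacks the attribute $v$ if $\{u,v\}\notin E$, and has all other attributes.
\end{definition}

An example is depicted in Figure~\ref{fig:path}.

\begin{figure}[t]
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{|c||c|c|c|}
\hline
 & $x$ & $y$ & $z$\\ \hline\hline
$(x,x)$ &   & 2 & 2\\ \hline
$(x,y)$ &   & 2 & 2\\ \hline
$(x,z)$ &   & $\times$ & \\ \hline
$(y,x)$ & 1 &   & 2\\ \hline
$(y,y)$ & 1 &   & 2\\ \hline
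$(y,z)$ & 1 &   & 2\\ \hline
$(z,x)$ &   & $\times$ & \\ \hline
$(z,y)$ & 1 & 1 & \\ \hline
$(z,z)$ & 1 & 1 & \\ \hline
\end{tabular}
\hspace{4em}
\begin{tabular}{|c||c|c|c|}
\hline
 & $x$ & $z$ & $y$\\ \hline\hline
$(x,x)$ &   & 2 & 2\\ \hline
$(x,y)$ &   & 2 & 2\\ \hline
$(x,z)$ &   &   & 2\\ \hline
$(y,x)$ & 1 & 1 & \\ \hline
$(y,y)$ & 1 & 1 & \\ \hline
$(y,z)$ & 1 & 1 & \\ \hline
$(z,x)$ &   &   & 2\\ \hline
$(z,y)$ & 1 &   & 2\\ \hline
$(z,z)$ & 1 &   & 2\\ \hline
\end{tabular}
\caption{The cut context of the path with edges $\{x,y\}$ and $\{y,z\}$ under two orderings $\pi$. An incidence is marked 1 if it is in $F_\pi$, 2 if it is in $F_{\bar\pi}$, and $\times$ otherwise. \emph{Left:} The prefixes have cuts $1,1,0$, and each factor has size $5+2$. \emph{Right:} The prefixes have cuts $1,2,0$, and each factor has size $5+3$.}
\label{fig:path}
\end{figure}

\begin{lemma}\label{lem:count}
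Let $(V,E)$ be a graph with $n$ vertices and $q=\sum_{i=1}^{n}(n-i)^2$.
For every ordering $\pi$ of the attributes of its cut context,
\[
  |F_\pi|=q+\sum_{i=1}^n\cut(S_i)
  \qquad\text{and}\qquad
  F_\pi\cap F_{\bar\pi}=\emptyset.
\]
\end{lemma}

\begin{proof}
An object $(u,v)$ is in $S'$ if and only if either $u,v\notin S$, or $u\notin S$, $v\in S$, and $\{u,v\}\in E$.
Hence $|S'|=(n-|S|)^2+\cut(S)$, and summing over the prefixes gives the first claim.
As $(u,v)$ lacks $u$, it can be in the column $F_\pi(m)$ only if $m$ strictly precedes $u$ in $\pi$.
This cannot hold for both $\pi$ and $\bar\pi$.
\qed
\end{proof}

\subsection{The Reduction}

\begin{lemma}\label{lem:red}
\textup{\textsc{Max Cut}} reduces in polynomial time to the \textup{\textsc{Ordinal Two-Factorization Problem}} on cut contexts.
\end{lemma}

\begin{proof}
Let a graph with $r$ vertices and a number $c$ be an instance of \textsc{Max Cut}.
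Add $rc$ isolated vertices, which does not change the size of a largest cut.
The new graph has $n=r(c+1)$ vertices.
Consider its cut context, with incidence relation $I$, and let $t=q+rc^2$ with $q$ as in Lemma~\ref{lem:count}.
We claim that the instance is positive if and only if there are ordinal factors with $|F_1\cup F_2|=2t$.

Assume first that every cut has size at most $c-1$.
By Lemmas~\ref{lem:order} and~\ref{lem:count}, every ordinal factor $F$ satisfies
\[
  |F|\le q+n(c-1)=q+r(c^2-1)<t.
\]
Thus, any two factors cover fewer than $2t$ incidences.

Now let $A,B$ be a partition of the original vertices with $\cut(A)=\cut(B)\ge c$.
Let $\pi$ list first $A$, then the new vertices, and then $B$.
In both $\pi$ and $\bar\pi$, each of the $rc$ prefixes that end in a new vertex has a cut of size at least $c$.
By Lemmas~\ref{lem:order} and~\ref{lem:count}, $F_\pi$ and $F_{\bar\pi}$ are disjoint ordinal factors of size at least $t$.
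Deleting an element of a smallest nonempty column keeps the columns a chain.
We can therefore shrink both factors to size exactly $t$, which proves the claim.

The reduction returns the cut context and $k=|I|-2t$.
Should this number be negative, then so is the instance by the claim, and we return $k=|I|+1$ instead.
As $c\le r^2$, all of this takes polynomial time.
\qed
\end{proof}

\begin{lemma}\label{lem:np}
The \textup{\textsc{Ordinal Two-Factorization Problem}} is in $\NP$.
\end{lemma}

\begin{proof}
Guess $F_1,F_2\subseteq I$.
Check that the columns of each form a chain and that $|F_1\cup F_2|=|I|-k$.
\qed
\end{proof}

\begin{theorem}
The \textup{\textsc{Ordinal Two-Factorization Problem}} is $\NP$-complete, even for contexts in which every object lacks at most two attributes.
\end{theorem}

\begin{proof}
Cut contexts have this property, so Lemmas~\ref{lem:red} and~\ref{lem:np} give the result.
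\qed
\end{proof}

In the proof of Lemma~\ref{lem:red}, a positive instance yields two disjoint factors that cover exactly $2t$ incidences, while for a negative one no two factors cover $2t$ or more.
Hence, the theorem remains true if the factors have to be disjoint, or if they may omit at most $k$ incidences instead of exactly $k$.
In particular, computing a maximal ordinal two-factorization is $\NP$-hard.

\section{Conclusion}

We gave a direct proof of the theorem of Dürrschnabel and Stumme that deciding on the existence of an ordinal two-factorization of a given size is $\NP$-complete.
It consists of one counting identity, the reversal of an axis, and padding with isolated vertices.
Neither order dimension nor the incompatibility graph is involved.

The contexts in our reduction are very dense, and large and small cuts change the number of covered incidences by only a small fraction.
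The reduction therefore does not tell how well maximal ordinal two-factorizations can be approximated within a constant factor, which is a natural next question.

\end{document}
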